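\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\ang}[1]{\left\langle #1 \right\rangle}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ve}{\varepsilon}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\psiL}{\psi_{\mathsf{L}}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{Tight Superpolynomial Bounds for Learning Noisy Optical Physical Unclonable Functions with an Arbitrarily Weak Kerr Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is shown that optical physical unclonable functions (PUFs) containing a Kerr medium cannot in general be learned to arbitrary precision from polynomially many noisy challenge-response pairs, however weak the nonlinearity is.
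This marks the limit of the results of Albright, Gelfand, and Dixon (2023), who proved polynomial bounds after truncating the wave equation at first order in the nonlinearity.
For the untruncated equation, with $N$ mask pixels and nonlinearity of strength $\beta$, the sample complexity at accuracy $\ve$ is $N^{\Theta(\ln(1/\ve)/\ln(1/\beta))}$, even with adaptive challenges.
For non-adaptive challenges we find the exact exponent at every order of perturbation theory: it is $2k+3$ when $\ve$ lies between the scales $\beta^{k+1}$ and $\beta^k$.
For the truncated model of degree $d$, the known exponent $8d+4$ can be lowered to $4d+3$ and no further.
These bounds are unconditional.
We also show that predicting responses to random challenges is as hard as learning sparse parities with noise.
\end{abstract}

\section{Introduction}
A physical unclonable function (PUF) identifies a device by the way it responds to external challenges.
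It is useful only as long as an adversary who has collected challenge-response pairs (CRPs) cannot build a model that predicts the remaining responses.
In an optical PUF \cite{Pappu}, the response is the intensity of laser light that has passed through a scattering token.
R\"uhrmair et al.\ \cite{Ruhrmair} placed a mask with $N$ pixels in front of the token, which gives exponentially many challenges.
They also observed that a linear token can then be modeled by regression.
Nonlinear tokens are a natural response to this attack, and their resistance to physical cloning was studied in \cite{Nikolopoulos}.

Albright, Gelfand, and Dixon \cite{AGD} gave evidence that weak nonlinearity does not help.
They expanded the nonlinear wave equation to first order, keeping susceptibilities up to degree $d$, and obtained a response that is a polynomial of degree $4d+2$.
They proved that $O(N^{8d+4}\tau^2\ve^{-2})$ CRPs with noise level $\tau$, up to a logarithm and a conditioning factor, determine every response to within $\ve$.
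Their model is therefore learnable in the probably approximately correct (PAC) sense.

If the nonlinearity has strength $\beta$, the truncation itself causes an error of order $\beta^2$, whereas PAC learning concerns every $\ve>0$.
Keeping more terms raises the degree of the regression, but it is not clear that this price must be paid.
All orders are generated by the same material coefficients, so an adversary might measure the low orders and compute the rest.
Low-order data do determine the medium in related inverse problems, and this has been used to attack nonlinear optical encryption \cite{Cheng}.

The closest lower bounds concern classes of functions with no physical constraint.
Van Doornmalen et al.\ \cite{vanDoornmalen} showed that learning all bounded polynomials of degree $D$ on the Boolean cube in the uniform norm takes $\Theta(N^{D+1}\tau^2/\ve^2)$ samples, using random tensors as hard instances.
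Lower bounds for a function of one hidden direction are known from the bandit literature \cite{LattimoreHao,Rajaraman}.
Neither tells us whether a weakly nonlinear wave equation can produce a hard instance.
We know of no earlier lower bound for weakly nonlinear optical PUFs.

In this paper, we construct such instances for the wave equation of \cite{AGD}, including all orders and all multiple scattering.
The token is a ring of identical Kerr beads, observed at its center.
Rotational symmetry cancels the first $k-1$ nonlinear orders exactly, as in the selection rules of nonlinear optics \cite{Boyd}.
The main work is to show that the $k$-th order survives with size $(c\beta)^k$, which is the largest possible up to the constant $c$.
Section \ref{sec:upper} gives a sharper regression bound, and Section \ref{sec:ring} constructs the ring.
Section \ref{sec:lower} deduces matching lower bounds, and Section \ref{sec:public} shows that they persist when only the linear dielectric is secret.
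Section \ref{sec:average} treats prediction on random challenges.
Table \ref{tab:results} compares the results with \cite{AGD}.

\begin{table*}[t]
\centering
\caption{Learnability of weakly nonlinear optical PUFs, for one camera pixel and fixed noise and confidence.}
\label{tab:results}
\begin{tabular}{|l|l||c|c|c|}
\hline
Model & Challenges & Previous \cite{AGD} & This paper & Result\\ \hline\hline
First order, degree $d$ & non-adaptive & $\tilde O(N^{8d+4}/\ve^2)$ & $\Theta(N^{4d+3}/\ve^2)$ CRPs & Theorem \ref{thm:first}\\ \hline
Kerr, $(C\beta)^{k+1}\le\ve\le(c\beta)^k$ & non-adaptive & $\tilde O(N^{12}/\ve^2)$, first order only & $\Theta(N^{2k+3}/\ve^2)$ CRPs & Corollary \ref{cor:main}\\ \hline
Kerr, any $\ve\le c\beta$ & adaptive or not & none & $N^{\Theta(\ln(1/\ve)/\ln(1/\beta))}$ CRPs & Corollary \ref{cor:main}\\ \hline
Kerr, mean square error & random bits & none & as hard as sparse noisy parity & Theorem \ref{thm:average}\\ \hline
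\end{tabular}
\end{table*}

\section{Preliminaries}
\subsection{Notation}
For a function, $\norm{\cdot}$ is the supremum norm on its domain, and for an operator it is the induced norm.
The letters $c$ and $C$ denote small and large positive absolute constants, which may change from line to line.
The closed unit ball of $\R^3$ is $\B$, and $\KL$ is the Kullback--Leibler divergence.

\subsection{Probabilistic and Analytic Inequalities}
The first three facts can be found in \cite{BLM}.
If $\mbf s\in\{\pm1\}^n$ is uniform, $\mbf b\in[0,1]^n$, and $y=\ang{\mbf s,\mbf b}/n$, then for $t>0$ and integers $q\ge1$,
\begin{equation}\label{eq:signs}
\Pr[|y|>t]\le2e^{-nt^2/2},\qquad \E[y^{2q}]\le(q/n)^q .
\end{equation}
For probability laws $\PP,\PP_0$ and any event $\mathcal E$,
\begin{equation}\label{eq:kl}
\begin{aligned}
\KL(\PP\|\PP_0)&\ge \PP(\mathcal E)\ln(1/\PP_0(\mathcal E))-\ln2,\\
\KL(\PP_0\|\PP)&\ge 2(\PP(\mathcal E)-\PP_0(\mathcal E))^2 .
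\end{aligned}
\end{equation}

\begin{lem}[Bernstein's inequality]\label{lem:bernstein}
Suppose $\E|Z|^q\le q!\,\Lambda^{q-1}\sigma^q$ for all integers $q\ge2$, where $\Lambda\ge1$.
For $t\le\sigma$, the average of $O(\Lambda(\sigma/t)^2\ln(2/\delta))$ independent copies of $Z$ is within $t$ of $\E[Z]$ with probability at least $1-\delta$.
\end{lem}

\begin{lem}[Bernstein; see \cite{DeVore}]\label{lem:poly}
(a) A polynomial of degree at most $q$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^q$ on the complex unit circle.
(b) A trigonometric sum $F$ on $\R$ with frequencies in $[-\nu,\nu]$ satisfies $\norm{F'}\le\nu\norm F$.
\end{lem}

\begin{lem}\label{lem:two}
For $0<a_1\le a_2$ there is $a_3>0$ with the following property for all $k\ge1$.
If $F$ is holomorphic near the disc $|z|\le2$, bounded there by $a_2^k$, and $|F(0)|\ge a_1^k$, then $|F(z)|\ge a_3^k$ for some $z\in[1/2,1]$.
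\end{lem}
\begin{proof}
Let $\vartheta\in(0,1)$ be the harmonic measure of $[1/2,1]$, seen from $0$, in the disc slit along this segment.
The two-constants theorem \cite{Ransford} gives $a_1^k\le(\max_{[1/2,1]}|F|)^{\vartheta}a_2^{k(1-\vartheta)}$.
\end{proof}

\subsection{Physics of the PUF}
A challenge $\mbf b\in[0,1]^N$ lists the transmissions of the mask pixels.
As in \cite{AGD}, the field is an outgoing solution of the scalar wave equation, here with a Kerr term:
\begin{equation}\label{eq:wave}
\left[\nabla^2+\kappa_0(\mbf r)+\kappa_1(\mbf r)|\psi|^2\right]\psi=\sum_{j=1}^Nb_jJ_j(\mbf r).
\end{equation}
The coefficients are real and bounded, with $\kappa_0=\omega^2>0$ and $\kappa_1=0$ outside a compact set.
The bounded, compactly supported source $J_j$ describes the light delivered by pixel $j$.
The sources and coefficients together make up the unknown device.

Let $G$ be the outgoing inverse of $-(\nabla^2+\kappa_0)$, which exists by \cite{ColtonKress}.
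Let $\Omega$ be the support of $\kappa_1$ together with the positions of the $M$ camera pixels.
On $\Omega$, Eq.~\ref{eq:wave} reads
\begin{equation}\label{eq:LS}
\psi=\psiL+T(|\psi|^2\psi),\qquad Tu=G(\kappa_1u),
\end{equation}
where $\psiL=-\sum_jb_jGJ_j$ is the linear field.
We write $\K(N,\beta)$ for the class of PUFs such that $|\psiL|\le1$ on $\Omega$ for every challenge and $\norm T\le\beta$ on $C(\Omega)$.
The first condition fixes the unit of intensity.
The second bounds the first-order correction by $\beta$.
We assume $0<\beta\le10^{-4}$ throughout.

The field is given by the Born series, which was studied for Kerr media in \cite{DeFilippis}.
Put $\psi_0=\psiL$ and
\begin{equation}\label{eq:born}
\psi_j=T\sum_{j_1+j_2+j_3=j-1}\psi_{j_1}\overline{\psi_{j_2}}\psi_{j_3}.
\end{equation}
Unfolding the recursion writes $\psi_j$ as a sum over the $\binom{3j}{j}/(2j+1)\le7^j$ ternary trees with $j$ internal vertices.
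Hence $\psi_j$ is a homogeneous polynomial of degree $2j+1$ in $\mbf b$, and $\norm{\psi_j}\le(7\beta)^j$.
The sum $\psi=\sum_j\psi_j$ solves Eq.~\ref{eq:LS}.
It is the only solution with $\norm\psi\le2$, since the right side of Eq.~\ref{eq:LS} is $12\beta$-Lipschitz on that ball.
The response at a camera pixel is
\begin{equation}\label{eq:response}
f=|\psi|^2=\sum_{j\ge0}f_j,\qquad \norm{f_j}\le(14\beta)^j,
\end{equation}
where $f_j=\sum_{i=0}^j\psi_i\overline{\psi_{j-i}}$ has degree $2j+2$.

The \emph{first-order model of degree $d$}, used in \cite{AGD}, instead takes the field to be
\[
\psiL+\sum_{l=1}^dG(\kappa_l|\psiL|^{2l}\psiL).
\]
We normalize it in the same way, with the norms of the $d$ operators $G\kappa_l$ summing to at most $\beta$.

\subsection{PAC-Learning}
Each CRP reveals $f(\mbf b)+e$ at every camera pixel, where $e$ is fresh $\tau$-subgaussian noise.
Following \cite{AGD}, an algorithm \emph{learns} a class to accuracy $\ve\in(0,1)$ if, for every PUF in it, with probability at least $1-\delta$ its output satisfies $\lVert\hat f-f\rVert\le\ve$ at every camera pixel.
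The class is PAC-learnable if $\mathsf{poly}(N,1/\ve,1/\delta)$ CRPs suffice at a fixed noise level.

Challenges are \emph{non-adaptive} if they are chosen before any response is seen.
This includes independent samples from any distribution, the setting of \cite{AGD}.
Our lower bounds take $M=1$, $\delta=1/3$, and Gaussian noise of variance $\tau^2$.

\subsection{Sparse Parities With Noise}
In the $p$-sparse parity problem, one must find a set $S$ of $p$ coordinates.
Each sample consists of a uniform sign vector $\mbf x$ and the label $\chi_S(\mbf x)=\prod_{j\in S}x_j$, flipped with probability $1/4$.
Algorithms faster than exhaustive search are known \cite{Valiant}.
It is a standard conjecture that there is no constant $a$ for which every fixed $p$ admits an algorithm with time $O(N^a)$ in $N$ variables.
This problem appears only in Section \ref{sec:average}.

\section{Learning Weakly Nonlinear Optical PUFs}
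\subsection{Regression Bounds}\label{sec:upper}
Draw challenges as $b_j=(1+\cos\theta_j)/2$, with independent uniform angles $\theta_j$.
The products
\[
\Phi_\alpha(\mbf b)=\prod_{j:\,\alpha_j>0}\sqrt2\cos(\alpha_j\theta_j)
\]
are orthonormal polynomials in $\mbf b$ of degree $|\alpha|=\sum_j\alpha_j$.
Let $\Pi_D$ be the orthogonal projection onto degree at most $D$.
We first check that projecting does not magnify the tail of Eq.~\ref{eq:response} by a factor depending on $N$.

\begin{lem}\label{lem:tail}
A response $f$ in $\K(N,\beta)$ satisfies $\norm{f-\Pi_{2k+2}f}\le50(350\beta)^{k+1}$.
\end{lem}
\begin{proof}
Let $P$ have degree at most $q$, and let $P_\ell$ be its component with $|\alpha|=\ell$.
For $-1<t<1$, the sum $\sum_\ell t^\ell P_\ell$ is the convolution of $P$ with a product of Poisson kernels in the angles.
It is therefore bounded by $\norm P$.
Lemma \ref{lem:poly}(a) and Cauchy's estimate in $t$ give $\norm{P_\ell}\le(1+\sqrt2)^q\norm P$, so $\norm{P-\Pi_DP}\le5^q\norm P$.
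Applying this to each $f_j$ with $j>k$ gives the bound $\sum_{j>k}5^{2j+2}(14\beta)^j\le50(350\beta)^{k+1}$.
\end{proof}

\begin{prop}\label{prop:upper}
Let $D\ge1$.
Responses with $\norm f\le4$ and $\norm{f-\Pi_Df}\le\ve/2$ can be learned to accuracy $\ve$ from
\begin{equation}\label{eq:upper}
m=O\left(\Lambda\left(N\ln(6D)+\ln\frac M\delta\right)\left(\frac\tau\ve+\ln\frac2\ve\right)^2\right)
\end{equation}
non-adaptive CRPs, where $\Lambda=2^D\binom{N+D}D$.
The algorithm uses $O(mM\Lambda)$ arithmetic operations.
\end{prop}
\begin{proof}
The kernel $K(\mbf b,\mbf b')=\sum_{|\alpha|\le D}\Phi_\alpha(\mbf b)\Phi_\alpha(\mbf b')$ of $\Pi_D$ satisfies $|K|\le\Lambda$ and $\E_{\mbf b'}[K(\mbf b,\mbf b')^2]\le\Lambda$.
Choose a grid of at most $(6D)^N$ points in $[0,\pi]^N$ such that every angle vector is within $1/(2D)$ of a grid point in each coordinate.
Apply Lemma \ref{lem:poly}(b) along the line from a maximizer to the nearest grid point.
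This shows that the norm of a polynomial of degree at most $D$ is at most twice its maximum modulus on the grid.

Suppose we have $g$ of degree at most $D$ with $\norm{f-g}\le E=2^t\ve$, where $t\ge1$.
From $m_t$ fresh CRPs $(\mbf b_i,r_i)$, form
\[
g'=g+\frac1{m_t}\sum_{i}(r_i-g(\mbf b_i))K(\cdot,\mbf b_i).
\]
Its expectation is $\Pi_Df$.
At a fixed point, each summand satisfies the hypothesis of Lemma \ref{lem:bernstein} with $\sigma=C(E+\tau)$.
By a union bound over the grid and the camera pixels,
\[
m_t=O\left(\Lambda(1+\tau/E)^2\left(N\ln(6D)+\ln(M/\delta)+t\right)\right)
\]
samples give $\norm{g'-\Pi_Df}\le E/4$, except with probability $2^{-t}\delta$.
Then $\norm{f-g'}\le E/2$.
Start with $g=0$ and $t=\lceil\log_2(4/\ve)\rceil$, and repeat down to $t=1$.
Summing the $m_t$ gives Eq.~\ref{eq:upper}.
The operation count follows by updating the coefficients of $g$ in the basis $\Phi_\alpha$.
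\end{proof}

\subsection{A Ring of Kerr Beads}\label{sec:ring}
In this subsection $\kappa_0=\omega^2$ is constant, so $G$ has kernel $e^{i\omega|\mbf r-\mbf r'|}/(4\pi|\mbf r-\mbf r'|)$.
Let $\varphi(\mbf r)=\sin(\omega|\mbf r|)/(\omega|\mbf r|)$, a solution of the free wave equation with $\varphi(0)=1$ and $|\varphi|\le1$.
We use two classical identities.
The first is
\begin{equation}\label{eq:newton}
\int_\B\frac{d\mbf r'}{4\pi|\mbf r-\mbf r'|}=\frac12-\frac{|\mbf r|^2}6\in\left[\frac13,\frac12\right]\qquad(\mbf r\in\B).
\end{equation}
The second is that, for radial $w$ supported in $\B$ and $|\mbf r|=R>1$,
\begin{equation}\label{eq:far}
(Gw)(\mbf r)=\frac{e^{i\omega R}}{4\pi R}\int_\B w\varphi .
\end{equation}

Consider first a single bead $\B$ illuminated by $\varphi$.
Define radial functions on $\B$ by $u_0=\varphi$ and
\[
w_j=\sum_{j_1+j_2+j_3=j-1}u_{j_1}\overline{u_{j_2}}u_{j_3},\qquad u_j=G(1_\B w_j).
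\]
The bead radiates at order $k$ with amplitude $g_k=\frac1{4\pi}\int_\B w_k\varphi$, and $|g_k|\le7^k/3$.
Since $G$ oscillates, the trees contributing to $g_k$ could cancel.
We rule this out by comparison with the static problem.

\begin{lem}\label{lem:bead}
For every $k\ge1$ there is $\omega\in[1/2,1]$ with $|g_k|\ge c^k$.
\end{lem}
\begin{proof}
For real $\omega$, induction gives $\overline{u_j(\omega)}=u_j(-\omega)$.
Making this replacement in the recursion extends $g_k$ to an entire function of $\omega$.
For complex $|\omega|\le2$, we have $|\varphi|\le e^2$ on $\B$, and $G1_\B$ has norm at most $e^4/2$ on $C(\B)$.
Counting trees gives $|g_k(\omega)|\le C^k$.

At $\omega=0$, all terms are nonnegative and $u_0=1$, so $w_j\ge u_{j-1}$.
Eq.~\ref{eq:newton} then gives $u_j\ge3^{-j}$, and hence $g_k(0)\ge3^{-k}$.
Now apply Lemma \ref{lem:two}.
\end{proof}

Next take $Q\ge3$ unit balls with centers
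\[
\mbf r_l=R\left(\cos\tfrac{2\pi l}Q,\ \sin\tfrac{2\pi l}Q,\ 0\right),\qquad l\in\mathbb Z/Q\mathbb Z,
\]
where $\eta:=Q\ln Q/R\le1/4$.
Set $\kappa_1=\beta$ on these beads and $\kappa_1=0$ elsewhere, and put one camera pixel at the origin.

On the beads, write $T=\beta(T_{\rm self}+T_{\rm cross})$, where $T_{\rm self}$ is the action of each bead on itself.
Eq.~\ref{eq:newton} gives $\norm{T_{\rm self}}\le1/2$.
Points of two beads that are $t\le Q/2$ steps apart have distance at least $4Rt/Q-2\ge3Rt/Q$.
Therefore
\begin{equation}\label{eq:cross}
\norm{T_{\rm cross}}\le2\sum_{1\le t\le Q/2}\frac Q{9Rt}\le\eta .
\end{equation}
At the origin, the integral of $1/(4\pi|\mbf r|)$ over the beads is $Q/(3R)\le1/12$.
Thus $\norm T\le3\beta/4$ on $C(\Omega)$.

Let $\zeta$ be a smooth cutoff, equal to $1$ for $|\mbf r|\le3/2$ and to $0$ for $|\mbf r|\ge2$.
For $\mbf v\in[-1,1]^Q$ and complex $|a|\le1$, we illuminate the ring with
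\begin{equation}\label{eq:light}
\psiL(\mbf r)=a\,(\zeta\varphi)(\mbf r)+\sum_lv_l\,(\zeta\varphi)(\mbf r-\mbf r_l).
\end{equation}
This is the outgoing field of the source $(\nabla^2+\omega^2)\psiL$, which is supported away from $\Omega$.
Whenever $a$ and $\mbf v$ are linear in $\mbf b$, we obtain a PUF in $\K(N,\beta)$.
The term $a$ is a reference beam at the camera.
Section \ref{sec:public} replaces these idealized local sources by distant ones.

By Eq.~\ref{eq:born}, the field at the origin is
\begin{equation}\label{eq:A}
a+\sum_{j\ge1}\beta^jA_j(\mbf v),\qquad|A_j(\mbf v)|\le\frac Q{3R}7^j,
\end{equation}
where $A_j$ is a homogeneous polynomial of degree $2j+1$ that does not depend on $a$ or $\beta$.

\begin{lem}\label{lem:select}
Let $\mu_1,\dots,\mu_t$ be integers, and substitute $v_l=\sum_{q}z_qe^{2\pi i\mu_ql/Q}$ in the polynomial $A_j$.
A monomial $\prod_qz_q^{n_q}$ can occur only if $\sum_qn_q\mu_q\equiv0\pmod Q$.
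\end{lem}
\begin{proof}
Rotation by $2\pi/Q$ preserves the token and the origin, so $A_j$ is invariant under cyclic shifts of $\mbf v$.
This polynomial identity extends from real to complex $\mbf v$.
A shift multiplies each $z_q$ by $e^{2\pi i\mu_q/Q}$.
\end{proof}

The next lemma shows that the first order not removed by symmetry is large.
It also shows that the higher orders cannot cancel it, even when $k$ is large and $\beta$ is fixed.

\begin{lem}\label{lem:ring}
Let $k\ge1$, $p=2k+1$, and $\mbf v\in[-1,1]^Q$.
Suppose that $A_j(\mbf v)=0$ for $1\le j<k$ and all $\omega,R$, and that $Q^{-1}\sum_lv_l^p\ge6^{-p}$.
Then there are $\omega,\lambda\in[1/2,1]$ and $R\le C^kQ\ln Q$ such that $h(y)=\sum_{j\ge1}\beta^jA_j(\lambda y\mbf v)$ satisfies
\[
|h(1/4)|\ge\frac{(c\beta)^k}{\ln Q},\qquad|h(y)|\le(7\beta)^k|y|^p\quad(|y|\le1).
\]
\end{lem}
\begin{proof}
The upper bound follows from Eq.~\ref{eq:A} and homogeneity.
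For the lower bound, take $\omega$ from Lemma \ref{lem:bead}, and choose $R$ so that
\[
\eta=\frac{|g_k|6^{-p}}{k7^k}.
\]
Then $c^k\le\eta\le1/4$.

The quantity $A_k(\mbf v)$ is a sum over at most $7^k$ trees.
Each tree has $k-1$ applications of $T_{\rm self}+T_{\rm cross}$, followed by propagation to the origin.
Replace these applications by $T_{\rm self}$, one at a time.
Both operators have norm at most $1$, so by Eq.~\ref{eq:cross} each replacement changes the value of a tree by at most $\eta Q/(3R)$.
After all replacements the beads are independent, and Eq.~\ref{eq:far} gives
\[
\left|A_k(\mbf v)-\frac{e^{i\omega R}}Rg_k\sum_lv_l^p\right|\le\frac Q{3R}k7^k\eta=\frac Q{3R}|g_k|6^{-p}.
\]
Hence $(R/Q)|A_k(\mbf v)|\ge\frac23|g_k|6^{-p}\ge c^k$.

Now consider
\[
F(z)=\frac RQ\sum_{j\ge k}\beta^{j-k}A_j(\mbf v)(z/4)^{2(j-k)}.
\]
We have just shown that $|F(0)|\ge c^k$, and Eq.~\ref{eq:A} gives $|F|\le7^k$ for $|z|\le2$.
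Lemma \ref{lem:two} provides $\lambda\in[1/2,1]$ with $|F(\lambda)|\ge c^k$.
Finally, $h(1/4)=(\eta/\ln Q)\,\beta^k(\lambda/4)^pF(\lambda)$.
\end{proof}

\subsection{Sample Complexity}\label{sec:lower}
The secret in our hard instances is a binary phase plate behind the mask.
Let $n=\lfloor N/2\rfloor$, and let $\mbf b^{(1)},\mbf b^{(2)}$ be two disjoint blocks of $n$ pixels.
For $\mbf s,\mbf s'\in\{\pm1\}^n$, put
\[
y=\langle\mbf s,\mbf b^{(1)}\rangle/n,\qquad y'=\langle\mbf s',\mbf b^{(2)}\rangle/n .
\]
The following lemma is a version of the hidden-direction argument of \cite{LattimoreHao,Rajaraman}.

\begin{lem}\label{lem:hidden}
Let $f_{\mbf s,\mbf s'}=f^0(y')+\Delta(y,y')$.
Suppose that, for some $B\ge1$ and integer $p\ge1$,
\[
\Delta(\tfrac14,\tfrac14)\ge4\ve,\qquad|\Delta(y,y')|\le\ve|By|^p(|y|+|y'|).
\]
There is $c_B>0$, depending only on $B$, such that the following holds for $N\ge1/c_B$.
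Learning this family to accuracy $\ve$ with probability $3/5$ requires $(c_BN/p)^{p+2}\tau^2/\ve^2$ non-adaptive CRPs, and $(c_BN/p)^{p}\tau^2/\ve^2$ adaptive CRPs.
\end{lem}
\begin{proof}
Draw $\mbf s,\mbf s'$ uniformly and independently.
Let $\PP$ be the joint law of these vectors and the run of a learner using $m$ CRPs.
Let $\PP_0$ be the corresponding law when the responses come from $f^0(y')$ alone.
Call a sign vector good if at least $n/4$ of its entries are positive.
Let $\mathcal E$ be the event that both vectors are good and $\lVert\hat f-f_{\mbf s,\mbf s'}\rVert\le\ve$.
For large $n$,
\[
\PP(\mathcal E)\ge\tfrac35(1-2e^{-n/8})\ge\tfrac12 .
\]

Under $\PP_0$, the vector $\mbf s$ is independent of $(\mbf s',\hat f)$.
Fix $(\mbf s',\hat f)$, and suppose that $\mathcal E$ holds for some value $\mbf s_1$ of $\mbf s$.
Because $\mbf s_1$ and $\mbf s'$ are good, there is a challenge at which they give $y=y'=1/4$.
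Any $\mbf s$ with $|y|\le1/(2B)$ at this challenge has $|\Delta|\le\ve$ there.
Its response then differs from that of $\mbf s_1$ by at least $3\ve$, so $\mathcal E$ fails for it.
Eq.~\ref{eq:signs} gives $\PP_0(\mathcal E)\le2e^{-n/(8B^2)}$.
By Eq.~\ref{eq:kl}, for $n\ge64B^2$,
\[
\KL(\PP\|\PP_0)\ge\frac n{32B^2},\qquad\KL(\PP_0\|\PP)\ge\frac18 .
\]

By the chain rule, each divergence is the sum of $\E[\Delta^2]/(2\tau^2)$ over the $m$ challenges, with the expectation taken under its first argument.
Non-adaptive challenges are independent of $(\mbf s,\mbf s')$.
Since $|\Delta|\le2\ve B^p\max(|y|,|y'|)^{p+1}$, Eq.~\ref{eq:signs} gives
\[
\KL(\PP\|\PP_0)\le\frac{4m\ve^2B^{2p}}{\tau^2}\left(\frac{p+1}n\right)^{p+1}.
\]
Adaptive challenges are still independent of $\mbf s$ under $\PP_0$.
Since $|\Delta|\le2\ve|By|^p$, we get
\[
\KL(\PP_0\|\PP)\le\frac{2m\ve^2B^{2p}}{\tau^2}\left(\frac pn\right)^p .
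\]
Comparing with the two lower bounds proves the lemma.
\end{proof}

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for every $k\ge1$.
\begin{enumerate}
\item[(a)] If $\ve\ge(3500\beta)^{k+1}$, then $\K(N,\beta)$ can be learned from the number of non-adaptive CRPs in Eq.~\ref{eq:upper}, with $D=2k+2$.
\item[(b)] If $\ve\le(c\beta)^k$ and $N\ge C$, then every non-adaptive learner for $\K(N,\beta)$ needs
\[
m\ge\left(\frac{cN}k\right)^{2k+3}\frac{\tau^2}{\ve^2}
\]
CRPs. Every adaptive learner needs $(cN/k)^{2k+1}\tau^2/\ve^2$ CRPs.
\end{enumerate}
\end{thm}
\begin{proof}
Part (a) follows from Lemma \ref{lem:tail} and Proposition \ref{prop:upper}.

For (b), take $Q=p=2k+1$ beads and $v_l=\cos(2\pi l/p)$, which has frequencies $\pm1$.
A sum of $2j+1<p$ terms $\pm1$ is odd and smaller than $p$ in absolute value, so it is nonzero modulo $p$.
Lemma \ref{lem:select} gives $A_j(\mbf v)=0$ for $j<k$.
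A sum of $p$ such terms vanishes modulo $p$ only when all signs agree, so $Q^{-1}\sum_lv_l^p=2^{1-p}$.

Lemma \ref{lem:ring} now gives a function $h$ such that $\gamma=h(1/4)$ satisfies $|\gamma|\ge8(c_1\beta)^k$, for an absolute constant $c_1\in(0,1)$.
The class $\K(N,\beta)$ shrinks when $\beta$ decreases, so we may assume $\ve=(c_1\beta)^k$.
Then $|\gamma|\ge8\ve$ and $|h(y)|\le\ve|B_0y|^p$, where $B_0=7/c_1$.

In Eq.~\ref{eq:light}, use the bead amplitudes $\lambda y\mbf v$ and the reference beam $a=y'\gamma/|\gamma|$.
The response is
\[
|a+h(y)|^2=y'^2+\Delta(y,y').
\]
Here $\Delta(\frac14,\frac14)=|\gamma|/2+|\gamma|^2\ge4\ve$, and
\[
|\Delta|\le2|y'||h(y)|+|h(y)|^2\le\ve|2B_0^2y|^p(|y|+|y'|).
\]
Lemma \ref{lem:hidden} applies with the absolute constant $B=2B_0^2$.
\end{proof}

\begin{cor}\label{cor:main}
Let $M=1$, $\delta=1/3$, and $\tau>0$.
\begin{enumerate}
\item[(a)] Fix $k\ge1$. If $(3500\beta)^{k+1}\le\ve\le(c\beta)^k$ and $\tau\ge\ve\ln(2/\ve)$, the non-adaptive sample complexity of $\K(N,\beta)$ is $\Theta(N^{2k+3}\tau^2/\ve^2)$, with constants depending only on $k$.
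\item[(b)] Fix $\beta$, $\tau$, and $\ve\le c\beta$. As $N\to\infty$, the adaptive and non-adaptive sample complexities are both $N^{\Theta(\ln(1/\ve)/\ln(1/\beta))}$, with absolute constants in the exponent.
\item[(c)] There is no $\beta>0$ for which $\K(N,\beta)$ is PAC-learnable.
\end{enumerate}
\end{cor}
\begin{proof}
Part (a) is immediate.
For (b), use the smallest $k$ allowed in Theorem \ref{thm:main}(a) and the largest allowed in Theorem \ref{thm:main}(b).
Both are $\Theta(\ln(1/\ve)/\ln(1/\beta))$.
Part (c) follows because the exponent of $N$ is unbounded as $\ve\to0$.
\end{proof}

Taking $k$ to be a small multiple of $N$ in Theorem \ref{thm:main}(b) gives the lower bound $2^{\Omega(N)}\tau^2/\ve^2$, at an accuracy $\ve=2^{-O(N)}$ for fixed $\beta$.
Corollary \ref{cor:main} does not contradict the bounds of \cite{AGD}, which concern the first-order model.
For that model, the same tools give the optimal exponent.

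\begin{thm}\label{thm:first}
Fix $d\ge1$, $M=1$, and $\delta=1/3$.
If $\ve\le c^d\beta^2$ and $\tau\ge\ve\ln(2/\ve)$, the non-adaptive sample complexity of the first-order model of degree $d$ is $\Theta(N^{4d+3}\tau^2/\ve^2)$.
\end{thm}
\begin{proof}
The upper bound is Proposition \ref{prop:upper} with $D=4d+2$.
For the lower bound, take $\omega=1$ and $\kappa_d=\beta1_\B$, with the other nonlinear coefficients zero.
Let $\psiL=y\zeta\varphi$, and place the camera pixel at distance $4$ from the center.
By Eq.~\ref{eq:far}, the response is
\[
\beta^2\left(\frac1{16\pi}\int_\B\varphi^{2d+2}\right)^2y^{4d+2}.
\]
Since $\varphi\ge\sin1$ on $\B$, we can decrease $\beta$ until this equals $4\ve(4y)^{4d+2}$.
Apply Lemma \ref{lem:hidden} with $f^0=0$, $p=4d+1$, and $B=64$.
\end{proof}

\subsection{Public Sources and a Secret Dielectric}\label{sec:public}
So far the secret has been carried by the sources.
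It can be moved into the token, in the form of glass shells that are either present or absent.

\begin{prop}\label{prop:public}
Theorem \ref{thm:main}(b) holds, with a smaller $c$, for a family of PUFs that share the same sources and the same $\kappa_1$, and in which $\kappa_0$ takes only the values $\omega^2$ and $(3\omega/2)^2$.
\end{prop}
\begin{proof}
Start with the family constructed for accuracy $2\ve$.
Pixel $j$ produces a linear field $\sigma_j\phi_j$, where $\sigma=(\mbf s,\mbf s')$ and $\phi_j$ has the form of Eq.~\ref{eq:light} and does not depend on $\sigma$.
It suffices to approximate all the responses uniformly, to arbitrary precision, by a family of the stated type.
Indeed, if the error is small compared with $\ve$ and $\tau/\sqrt m$, a learner for the new family learns the old one to accuracy $2\ve$ with probability $3/5$.

First, $\phi_j$ is a uniform limit on $\Omega$ of finite combinations of plane waves $e^{i\omega\mbf e\cdot\mbf r}$ with $|\mbf e|=1$.
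This is the usual Runge argument.
If a measure $\nu$ on $\Omega$ annihilates these waves, then $G\nu$ has zero far field.
By Rellich's lemma \cite{ColtonKress} and analyticity, $G\nu$ vanishes on the connected set $\R^3\setminus\Omega$.
The source $J_j$ is supported there, so $\int\phi_j\,d\nu=-\int J_j\,G\nu=0$.
The Hahn--Banach theorem proves the claim.
Fix such approximations, perturbed so that all their directions $\mbf e$ are distinct.

Produce each plane wave by a radial source centered at $-L\mbf e$, with strength proportional to $L$, where $L\to\infty$.
Surround each source belonging to pixel $j$ by a concentric shell of thickness $2\pi/\omega$.
In the shell, set $\kappa_0=\omega^2$ if $\sigma_j=1$ and $\kappa_0=(3\omega/2)^2$ if $\sigma_j=-1$.
A radial field multiplied by the radius obeys $u''+\kappa_0u=0$.
The transfer matrix of this equation across the shell is $\sigma_j$ times the identity.
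In isolation, the shell therefore multiplies the radiated field by exactly $\sigma_j$.

It remains to bound the interaction between shells, whose distances from one another and from $\Omega$ are of order $L$.
The Lippmann--Schwinger operator on the shells is block diagonal up to $O(1/L)$, and its diagonal blocks are invertible \cite{ColtonKress}.
Each isolated field is $O(1)$ on the other shells.
The correction to the sum of the isolated fields is thus $O(1)$ on the shells and $O(1/L)$ on $\Omega$.
For the same reason, $T$ changes by $O(1/L^2)$, so $\norm T\le\beta$ still holds.
Scaling the sources by a factor arbitrarily close to $1$ restores $|\psiL|\le1$.
The Born series depends continuously on $\psiL$ and $T$, which gives the required approximation.
\end{proof}

\subsection{Prediction on Random Challenges}\label{sec:average}
The preceding bounds use the requirement of \cite{AGD} that every challenge be predicted.
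An adversary may be content to predict most challenges.
A larger ring makes this computationally hard as well.
Let $\mathcal D$ be the distribution in which $b_N=1$ and the other pixels are independent uniform bits.
Running times below include the time needed to evaluate the hypothesis.

\begin{thm}\label{thm:average}
Fix $\beta$ and $\tau\in(0,1]$.
Let $N$ be large, $1\le k\le\ln N$, and
\[
\ve=\tau(c\beta)^{2k}/\ln^2N .
\]
Suppose an algorithm runs in time $t$ on CRPs from $\mathcal D$ and, for every PUF in $\K(N,\beta)$, achieves $\E_{\mathcal D}[(\hat f-f)^2]\le\ve^2$ with probability $2/3$.
Then the $(2k+1)$-sparse parity problem in $N-1$ variables can be solved in time $t\cdot\mathsf{poly}(N)$ with probability $1/2$.
\end{thm}
\begin{proof}
Put $p=2k+1$, $H=\lceil\ln^3N\rceil>p$, and $Q=H^{p-1}$.
Choose the frequencies $\mu_q=H^{q-1}$ for $1\le q<p$, and $\mu_p=-\sum_{q<p}\mu_q$.
For $\mbf x\in\R^p$, define
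\[
v_l(\mbf x)=\frac1p\sum_{q=1}^px_q\cos(2\pi\mu_ql/Q),\qquad\mbf v=\mbf v(1,\dots,1).
\]

Consider a monomial of degree $2j+1<H$ allowed by Lemma \ref{lem:select}.
Let $\nu_q$ be the multiplicity of the frequency $\mu_q$ in it, minus that of $-\mu_q$.
Then
\[
\sum_{q<p}(\nu_q-\nu_p)H^{q-1}\equiv0\pmod{H^{p-1}},
\]
and $|\nu_q-\nu_p|<H$.
Reducing modulo successive powers of $H$ shows that all the $\nu_q$ are equal.
Their sum is odd, so each is odd.
Thus every $x_q$ occurs to an odd power.
It follows that $A_j(\mbf v)=0$ for $j<k$, and that for $\mbf x\in\{\pm1\}^p$,
\begin{equation}\label{eq:parity}
A_j(\mbf v(\mbf x))=A_j(\mbf v)\prod_qx_q\qquad(2j+1<H).
\end{equation}
The same count gives $Q^{-1}\sum_lv_l^p=2\,p!/(2p)^p\ge6^{-p}$, so Lemma \ref{lem:ring} applies.
Since $\ln Q\le3^k\ln N$, we have $|h(1/4)|^2\ge2\ve$ when the constant in $\ve$ is small enough.
By continuity, there is $y_0\in(0,1/4]$ such that $\gamma=h(y_0)$ has $|\gamma|^2=2\ve$.

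Let $S\subseteq\{1,\dots,N-1\}$ have size $p$, and put $x_j=2b_j-b_N$.
Use the bead amplitudes $\lambda y_0\mbf v(\mbf x_S)$ and the reference beam $a=\gamma b_N$.
These are linear in $\mbf b$ and bounded by $1$ on $[0,1]^N$, so the PUF lies in $\K(N,\beta)$.
Under $\mathcal D$, the $x_j$ with $j<N$ are uniform signs.
By Eqs.~\ref{eq:A} and \ref{eq:parity}, the field at the origin is $\gamma(1+\chi_S(\mbf x))+O(2^{-H})$.
Hence
\begin{equation}\label{eq:parityresponse}
f=4\ve(1+\chi_S(\mbf x))+O(2^{-H}).
\end{equation}

We turn parity samples into CRPs with a rejection kernel, as in \cite{BBH}.
Let $\rho_\pm$ be the Gaussian densities with means $\pm4\ve$ and variance $\tau^2$.
On the interval $I=\{|u|\le\tau^2/(8\ve)\}$, their ratio lies in $[1/3,3]$.
So for $z=\pm1$,
\[
\tfrac12(\rho_++\rho_-)+z(\rho_+-\rho_-)1_I
\]
is a probability density.
Given a parity sample $(\mbf x,z)$, draw $u$ from this density and report the response $4\ve+u$.
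Since $\E[z\mid\mbf x]=\chi_S(\mbf x)/2$, the conditional density of $u$ equals $\rho_{\chi_S(\mbf x)}$ on $I$.
Also $\tau/\ve\ge\ln^2N$.
Together with Eq.~\ref{eq:parityresponse}, this shows that each simulated CRP is within $\exp(-\Omega(\ln^3N))$ of a true one in total variation.
We may assume $t\le N^p\le\exp(3\ln^2N)$, since otherwise exhaustive search suffices.
The total simulation error is then $o(1)$.

Suppose the learner succeeds.
As $2^{-H}=o(\ve)$, the sign of $\hat f-4\ve$ can differ from $\chi_S$ only where $|\hat f-f|\ge3\ve$.
This happens on at most $1/9$ of the inputs.
Comparing this sign at a random $\mbf x$ and at $\mbf x$ with coordinate $j$ flipped decides whether $j\in S$ with probability at least $7/9$.
A majority of $O(\ln N)$ trials for each $j$ recovers $S$ with probability $1-o(1)$.
\end{proof}

For fixed $k$, the accuracy in Theorem \ref{thm:average} is only inverse polylogarithmic in $N$.
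A learner with time $\mathsf{poly}(N,1/\ve)$, for even one $\beta>0$, would therefore solve sparse parity for every fixed odd sparsity with one common exponent.
Even sparsity reduces to odd sparsity by adding a known variable, so this would refute the sparse parity conjecture.

\section{Conclusion}
\subsection{Results}
We determined how far the polynomial bounds of \cite{AGD} for weakly nonlinear PUFs can be improved.
Within their first-order model, the optimal exponent of the mask size is $4d+3$.
For the Kerr equation itself, in the range $C\beta^2\le\ve\le c\beta$ where first-order theory is accurate, the non-adaptive sample complexity is $\Theta(N^5\tau^2/\ve^2)$, compared with the earlier exponent $12$.
Each further order of accuracy costs a factor $N^2$, and adaptivity lowers the exponent by at most $2$ in total.
No polynomial bound holds at all accuracies.
Under the sparse parity conjecture, no polynomial time bound holds for average-case prediction either.

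The hard instances are weakly nonlinear in both senses used in \cite{AGD}.
The correction to the field is $O(\beta)$, and the dielectric changes by a relative amount $\kappa_1|\psi|^2/\kappa_0\le5\beta$.

\subsection{Future Work}
Our lower bounds are worst-case statements, and they do not amount to a secure design.
They rely on precise symmetry, and on the adversary observing only the center of the ring, since other positions can reveal lower orders.
Proposition \ref{prop:public} also gives no bound on the size of its token.
It remains open whether a randomly manufactured token observed over a full speckle pattern has a similar complexity.
The exact exponent for adaptive challenges, which lies between $2k+1$ and $2k+3$, is open as well.

\end{document}
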